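# Lazy Online Convex Optimization with Two-point Bandit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study online convex optimization with multi-point bandit feedback when the learner may change its query points at most $S$ times in $T$ rounds. Freezing the queries on blocks gives regret of order $T/\sqrt S$, which is unavoidable, up to logarithms, with one query per round. We show that a second query removes this barrier. For adversarial Lipschitz losses on any fixed convex body, the minimax expected regret with two-point feedback is $\Theta(\sqrt T+T/S)$ in the convex case and $\Theta(\log T+T/S^2)$ in the strongly convex case. These are also the rates of a learner that sees every loss function in full. On the Euclidean ball, $O(d^3\sqrt T)$ switches suffice for the optimal regret $O(\sqrt{dT})$. The losses need not be smooth and the set need not be curved. The algorithm for convex losses can be run with one linear optimization per round.**

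## I. INTRODUCTION

In online convex optimization with multi-point feedback [1], a learner deploys several decisions side by side, observes their losses and pays the average. Two decisions per round give regret $O(\sqrt{dT})$ on the Euclidean ball, and this is optimal [12], [18]. The algorithms that attain it draw a new pair in every round. This is a drawback when a decision is expensive to compute or to deploy.

Ding and Lavaei [11] showed that projection-free methods with multi-point feedback match their full-information counterparts when the set is strongly convex or the losses are smooth. To save linear optimizations, their method for smooth losses keeps all $d+1$ query points fixed for $T^{1/3}$ rounds at a time. It thus makes $S=T^{2/3}$ switches and has regret $O(T^{2/3})=O(T/\sqrt S)$. Applying the blocking technique [5] to the method of [18] gives the same trade-off for every $S$. We know of no better bound for general convex losses with multi-point feedback.

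There are reasons to expect this trade-off to be optimal. The rate $T/\sqrt S$ is unavoidable, up to logarithms, with one-point feedback [10], [3]. It is also unavoidable with full information if the adversary is adaptive [9]. Against an oblivious adversary, lazy algorithms reach $\tilde O(\sqrt T+T/S)$, and $\tilde O(1+T/S^2)$ under strong convexity [4], [19], [2]. However, they minimize or sample from the cumulative loss, so they use its values at points that were never played. For finitely many arms, holding two arms at a time gives regret $O(\sqrt T)$ under switching costs, in a model where moving between the held arms is free [20]. That result does not carry over to a convex body, whose discretization grows with $T$. This leads to the following question: *Can a learner that only sees a few function values, at points that it rarely moves, do as well as a lazy learner with full information?*

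We prove that it can, and that two values suffice. The table shows the dependence on $T$ and $S$.

| Feedback | Convex | Strongly convex |
|---|---|---|
| Full information [19], [2] | $\tilde O(\sqrt T+T/S)$ | $\tilde O(1+T/S^2)$ |
| One point ([10], Theorem 4) | $\tilde\Omega(T/\sqrt S)$ | |
| Two points with blocking | $O(T/\sqrt S)$ | $\tilde O(T/S)$ |
| **Two points, this paper** | $\Theta(\sqrt T+T/S)$ | $\Theta(\log T+T/S^2)$ |

Our switching budget holds on every run, and the dependence on $d$ is polynomial.

The proof has two parts. Let $D_t$ be the difference between the two observed losses. First, we construct a method for nonsmooth losses whose only error in a block is a known multiple of $(\sum_tD_t)^2$. In particular, it has no smoothing bias. Second, we spend one more switch per block to bet on the point that looked better in a random round. The expected gain is a multiple of $\sum_{\tau<t}D_\tau D_t$, so only $\sum_tD_t^2$ is left.

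Several ingredients have precedents. Gan [14] uses loss-dependent detours at random times to cancel correlations caused by blocking, and gains a logarithmic factor for multi-armed bandits. Bhaskara et al. [6] pay for instability by choosing the better of two points, with full information after each round. Shrinking the exploration region in response to curvature, and restarting when the regret is negative, are ideas from one-point convex bandits [8], [13]. The use of the gauge to handle constraints follows [17], [13].

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The unit ball is $\mathcal B^d$, the standard basis is $e_1,\dots,e_d$, and $u_+=\max\{u,0\}$. In the theorems, $O(\cdot)$ hides only absolute constants.

## II. PRELIMINARIES

In round $t$, the learner simultaneously chooses $y_{t,1},\dots,y_{t,k}\in\mathcal K$ and observes the values $f_t(y_{t,j})$. As in [1], [11], the losses are fixed in advance and the regret is
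$$\mathcal R_T=\sum_{t=1}^T\ell_t-\min_{z\in\mathcal K}\sum_{t=1}^Tf_t(z),\qquad \ell_t=\frac1k\sum_{j=1}^kf_t(y_{t,j}).$$
A *switch* occurs whenever the tuple of queries differs from that of the previous round. A learner is *$S$-lazy* if it never makes more than $S$ switches. We assume $T\ge2$ and $1\le S\le T$.

**Assumption 1.** *The set $\mathcal K$ is convex and compact, and $r\mathcal B^d\subseteq\mathcal K\subseteq R\mathcal B^d$.*

**Assumption 2.** *Each $f_t:\mathcal K\to\mathbb R$ is $L$-Lipschitz and $\lambda$-strongly convex, where $\lambda\ge0$.*

Our algorithms use $k=2$. A learner with $k>2$ obtains the same expected regret by duplicating the queries, assigning any odd slot by one fair coin at the start.

### A. Extension of the losses

For $x\in\mathbb R^d$, define
$$\pi(x)=\min\{u\ge1:x\in u\mathcal K\},\qquad p(x)=x/\pi(x),$$
$$h_t(x)=f_t(p(x))+16LR\,(\pi(x)-1).$$
One query at $p(x)\in\mathcal K$ reveals $h_t(x)$. Until Section IV we assume that $\pi$ can be evaluated exactly. Put $G=18LR/r$.

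### B. Estimates from two function values

Draw $i\in\{1,\dots,d\}$, $\xi\in[-1,1]^d$ and $\varepsilon\in\{-1,1\}$ independently and uniformly. Let $\xi'$ be $\xi$ with its $i$-th coordinate replaced by $\varepsilon$. Although $h_t$ need not be convex, its values give a family of lower estimates of $f_t$.

**Lemma 1.** *The function $h_t$ is $G$-Lipschitz. Let $X$ be an invertible affine map of $\mathbb R^d$, and put $x=X(\xi)$, $x'=X(\xi')$ and $D_t=h_t(x')-h_t(x)$. Fix $z\in\mathcal K$ and a vector $a$ with $\|a\|\le3/(4\sqrt d)$. Let $\zeta=X^{-1}(z)$ and*
$$w=(1+\langle a,\xi'\rangle)(\varepsilon\zeta_i-1)-3a_i\xi_i .\tag{1}$$
*Then*
$$\mathbb E[h_t(x)+d\,wD_t]\le f_t(z)-\frac\lambda8\mathbb E\|p(x)-z\|^2+4LR\,\mathbb E[\pi(x)-1].\tag{2}$$

*Proof.* We may assume that $f_t$ is smooth near $\mathcal K$. Indeed, both claims pass to uniform limits, and $f_t$ is the limit as $\delta\to0$ of $\mathbb Ef_t((1-\delta)\,\cdot+\delta Z)$, where $Z$ has a smooth density supported in $\frac r2\mathcal B^d$. These functions are $L$-Lipschitz and $(1-\delta)^2\lambda$-strongly convex.

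Consider a point $x\notin\mathcal K$ at which $\pi$ is differentiable. Write $p=p(x)$, $g=\nabla f_t(p)$ and $\nu=\nabla\pi(x)$. Then $\|\nu\|\le1/r$, $\langle\nu,x\rangle=\pi$, $\langle\nu,z\rangle\le1$ and
$$\nabla h_t(x)=(g-\langle g,p\rangle\nu)/\pi+16LR\,\nu .$$
This gives the Lipschitz bound. It also gives
$$h_t(x)+\langle\nabla h_t(x),z-x\rangle=f_t(p)+\frac{\langle g,z-p\rangle}\pi-(1-\langle\nu,z\rangle)\Big(16LR-\frac{\langle g,p\rangle}\pi\Big).$$
The last product is nonnegative, and $|\langle g,z-p\rangle|\le2LR$. Therefore
$$h_t(x)+\langle\nabla h_t(x),z-x\rangle\le f_t(z)-\tfrac\lambda2\|p-z\|^2+2LR(\pi-1).\tag{3}$$
Inequality (3) also holds in the interior of $\mathcal K$, and hence almost everywhere.

Let $\varphi=h_t\circ X$. Multiply (3) at $x=X(\xi)$ by $1+\langle a,\xi\rangle\in[\frac14,\frac74]$ and take expectations. The right side is at most that of (2). Since $\mathbb E[\xi_j\varphi]=\mathbb E[\frac12(1-\xi_j^2)\partial_j\varphi]$, the left side equals $\mathbb E\varphi+\sum_j\mathbb E[P_j\partial_j\varphi]$, where
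$$P_j(\xi)=(1+\langle a,\xi\rangle)(\zeta_j-\xi_j)+\tfrac12a_j(1-\xi_j^2).$$

Condition on $i=j$ and on the other coordinates of $\xi$. Integration by parts gives
$$\mathbb E[P_j\partial_j\varphi]=\mathbb E[\varepsilon P_j(\xi')\varphi(\xi')]-\mathbb E[\partial_jP_j(\xi)\varphi(\xi)].$$
The average of $w$ over $\xi_j$ is $\varepsilon P_j(\xi')$. Its average over $\varepsilon$ is
$$a_j\zeta_j-1-\sum_{l\ne j}a_l\xi_l-3a_j\xi_j=\partial_jP_j(\xi).$$
Hence $\mathbb E[P_j\partial_j\varphi]=\mathbb E[wD_t\mid i=j]$. Summing over $j$ proves (2). □

## III. REGRET BOUNDS UNDER A SWITCHING BUDGET

### A. Convex loss functions

**Theorem 1.** *Algorithm 1 with $N=T$, $B=\lceil2T/S\rceil$, $x_0=0$ and $\rho_0=R$ is $S$-lazy and satisfies*
$$\mathbb E[\mathcal R_T]=O\!\left(\frac{LR^2}r\Big(\sqrt{dT}+d^{7/2}\,\frac TS\Big)\right).$$

The algorithm stores a radius $\rho$, a center $c$, an invertible matrix $V$ and a vector $b$. The matrix shapes the exploration region, and the vector accumulates slope information. With $\sigma_j(V)$ denoting the singular values, define
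$$U(V,b)=24\|b\|^2+\frac1d\|V\|_*+6\sum_j(\sigma_j(V)-1)_+^2 .$$
The constants are
$$C=2000,\qquad\gamma=\frac1{2\sqrt d},\qquad H=96CG\big(\sqrt{dN}+d^{7/2}B\big).$$

---

**Algorithm 1** Lazy two-point algorithm

**Inputs:** horizon $N$, block length $B$, anchor $x_0\in\mathcal K$, radius $\rho_0>0$

**Initialization:** $\rho=\rho_0$ and $(c,V,b)=(x_0,I,0)$

**For** each successive block $\mathcal I$ of $B$ rounds (the last may be shorter):

1. Compute a singular value decomposition $V=O\Lambda O'$ with $\Lambda=\operatorname{diag}(v_j)$. Replace $(V,b)$ by $(O\Lambda,O'b)$. Let $Q=\operatorname{diag}(q_j)$, where
$$q_j=\frac{\gamma v_j\,\big(1/d+12(v_j-1)_+\big)}{1+1/(2d)} .$$
2. Draw $i,\xi,\varepsilon$. Define $x,x',D_t$ as in Lemma 1, with $X(\xi)=c+\rho V(Q\xi-48b)$. Put $\theta=2Cd^2/(H\rho q_i^2)$. Toss a fair coin to choose between steps 3 and 4.
3. **Learn.** Play $(p(x),p(x'))$ throughout $\mathcal I$. With $D=\sum_{t\in\mathcal I}D_t$, set
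$$\omega=\frac{2d\varepsilon D}{H\rho q_i},\qquad n=\gamma\omega\xi'-\omega^2e_i,\qquad\kappa=\frac{\omega+\omega^2b_i}{1+n_i},$$
$$m=\gamma\omega\big[(48b_i-\varepsilon q_i)\xi'-3\varepsilon q_i\xi_ie_i\big].$$
Move to the state
$$V^+=V(I+ne_i^\top)^{-1},\qquad c^+=c-\rho V^+m,\qquad b^+=b+\kappa e_i .$$
If $U(V^+,b^+)\ge6$, *restart*: reset $(c,V,b)$ to $(x_0,I,0)$, and double $\rho$ if $\rho<2R$.
4. **Bet.** Draw $\tau\in\mathcal I$ uniformly and play $(p(x),p(x'))$ up to and including round $\tau$. For the rest of the block, play $(p(x),p(x))$ with probability $\frac12(1+8|\mathcal I|\theta D_\tau)$, and $(p(x'),p(x'))$ otherwise. Leave the state unchanged.

---

The proof uses three lemmas. The first shows that the algorithm is well defined.

**Lemma 2.** *In every block, $\|b\|<\frac12$, $0<v_j<2$ and $v_j/(3d^{3/2})\le q_j\le13$. Moreover,*
$$|D_t|\le2G\rho v_iq_i,\qquad 8|\mathcal I|\theta|D_t|\le1,\qquad|\omega|\le v_i/8\le\tfrac14 .\tag{4}$$

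*Proof.* We argue by induction. The restart rule keeps $U<6$, which gives the bounds on $b$, $v_j$ and $q_j$. The first bound in (4) follows from $\|x-x'\|\le2\rho v_iq_i$. Consequently,
$$8|\mathcal I|\theta|D_t|\le\frac{32Cd^2BGv_i}{Hq_i}\le\frac{96Cd^{7/2}BG}H\le1,\qquad|\omega|\le\frac{4dBGv_i}H\le\frac{v_i}8 .$$
Finally, $\|n\|\le\frac34|\omega|<1$, so $V^+$ exists and is invertible. □

Fix a comparator $z\in\mathcal K$ and define
$$s=\frac{V^{-1}(z-c)}\rho,\qquad\psi=\sqrt{1+\|s\|^2},\qquad\Phi=\langle b,s\rangle+\psi+U(V,b).$$
Step 1 leaves $\Phi$ unchanged. We apply Lemma 1 with $a=\gamma(b+s/\psi)$. This vector has norm at most $3/(4\sqrt d)$ and is determined before the draws of step 2. The algorithm does not need to know it. Let $\Phi^+$ be the potential at the end of the block, before any restart.

**Lemma 3.** *In a learning block, $\|b^+\|\le1$ and*
$$\Phi^+-\Phi\le\varepsilon q_i\omega\Big(w-\frac1{2d}\Big)+C\omega^2 .$$

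*Proof.* Put $\tilde n=n/(1+n_i)$. Lemma 2 gives
$$\|n\|,\|\tilde n\|\le|\omega|,\qquad\|m\|\le38|\omega|,\qquad|\kappa|\le\tfrac32|\omega|,$$
$$|\kappa-\omega|\le2\omega^2,\qquad|\tilde n_i-\gamma\varepsilon\omega|\le2\omega^2 .$$
In particular, $\|b^+\|\le1$. The update yields $s^+=s+s_in+m$. Write $u=\gamma\omega s_i\xi'+m$, so that $s^+-s=u-\omega^2s_ie_i$.

By the choice of $\kappa$,
$$\langle b^+,s^+\rangle-\langle b,s\rangle=\omega s_i+\langle b,u\rangle+\kappa m_i\le\omega s_i+\langle b,u\rangle+57\omega^2.\tag{5}$$
Concavity of the square root and $\psi\ge1$ give
$$\psi^+-\psi\le\frac{\langle s,u\rangle-\omega^2s_i^2+s_i^2\|n\|^2+\|m\|^2}\psi\le\Big\langle\frac s\psi,u\Big\rangle+1444\omega^2.\tag{6}$$
Also,
$$24\|b^+\|^2-24\|b\|^2=48b_i\kappa+24\kappa^2\le48b_i\omega+102\omega^2.\tag{7}$$

For the matrix terms, note that $V^+=O\Lambda(I-\tilde ne_i^\top)$. Apply $\|A_1A_2\|_*\le\frac12(\|A_1\|_F^2+\|A_2\|_F^2)$ with $A_1=O\Lambda^{1/2}$. Since $v_j<2$, we get
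$$\|V^+\|_*\le\|V\|_*-v_i\tilde n_i+\|\tilde n\|^2 .$$
The quantity $\sum_j(\sigma_j(V^+)-1)_+^2$ is the squared Frobenius distance from $V^+$ to the operator-norm unit ball. Comparing $V^+$ with $O\operatorname{diag}(\min\{v_j,1\})$ bounds it by
$$\sum_j(v_j-1)_+^2-2(v_i-1)_+v_i\tilde n_i+4\|\tilde n\|^2 .$$
Thus the two matrix terms of $U$ increase by at most
$$-v_i\big(\tfrac1d+12(v_i-1)_+\big)\tilde n_i+25\omega^2\le-\Big(1+\frac1{2d}\Big)\varepsilon q_i\omega+77\omega^2.\tag{8}$$

The second-order terms in (5)–(8) add up to $1680\omega^2$. The first-order terms add up to
$$\omega\big[(1+\langle a,\xi'\rangle)(s_i+48b_i-\varepsilon q_i)-3\varepsilon q_ia_i\xi_i\big]-\frac{\varepsilon q_i\omega}{2d}.$$
Since $q_i\zeta_i=s_i+48b_i$, the bracket equals $\varepsilon q_iw$ by (1). □

**Lemma 4.** *Run Algorithm 1 for at most $N$ rounds. Let $p_t$ be the point $p(x)$ of the block containing $t$. For every $z\in\mathcal K$,*
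$$\mathbb E\sum_t\Big[\ell_t-f_t(z)+\frac\lambda8\|p_t-z\|^2\Big]\le H\Big(4\rho_0+\frac{2\|z-x_0\|^2}{\rho_0}\Big).$$

*Proof.* We first treat one block, conditionally on the past.

The loss at $p(x)$ is $h_t(x)-16LR(\pi(x)-1)$, and the loss at $p(x')$ is at most $h_t(x')$. Learning blocks alone give $p(x)$ an expected weight of $\frac14$ in each round. Relative to an even split, a bet placed in round $\tau$ lowers the expected value of $h_t$ by $4|\mathcal I|\theta D_\tau D_t$ for each $t>\tau$. Such a bet occurs with probability $1/(2|\mathcal I|)$. Since $2\sum_{\tau<t}D_\tau D_t=D^2-\sum_tD_t^2$, we obtain
$$\mathbb E\sum_{t\in\mathcal I}\ell_t\le\mathbb E\Big[\sum_{t\in\mathcal I}h_t(x)+\frac D2-4LR|\mathcal I|(\pi(x)-1)-\theta D^2+\theta\sum_{t\in\mathcal I}D_t^2\Big].\tag{9}$$
The block is a learning block with probability $\frac12$, so Lemma 3 gives
$$H\rho\,\mathbb E[\Phi^+-\Phi]\le\mathbb E\Big[d\,wD-\frac D2+\theta D^2\Big].\tag{10}$$
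The terms $\theta D^2$ cancel when (9) and (10) are added.

It remains to bound $\mathbb E[\theta D_t^2]$. The Cauchy–Schwarz inequality along coordinate $j$ gives
$$\mathbb E[D_t^2\mid i=j]\le4\rho^2v_j^2q_j^2\,\mathbb E\langle\nabla h_t(x),Oe_j\rangle^2 .$$
The vectors $Oe_j$ are orthonormal, so $\mathbb E[\theta D_t^2]\le32CdG^2\rho/H\le H\rho/N$. Adding (9) and (10) and applying Lemma 1, we get
$$\mathbb E\sum_{t\in\mathcal I}\Big[\ell_t-f_t(z)+\frac\lambda8\|p_t-z\|^2\Big]\le H\rho\,\mathbb E\Big[\Phi-\Phi^++\frac{|\mathcal I|}N\Big].\tag{11}$$

We now sum over blocks along each sample path. Let $\Delta=\|z-x_0\|$. The restarts divide the blocks into phases of constant radius $\rho_0\le\dots\le\rho_J$, the last of which may be empty. Phase $j$ starts with $\Phi\le2+\Delta/\rho_j$. Since $\|b^+\|\le1$, we always have $\Phi^+\ge0$, and $\Phi^+\ge6$ at a restart. Also, $\rho_J\le\rho_0+\sum_{j<J}\rho_j$. Therefore
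$$\sum_{\mathcal I}\rho\Big(\Phi-\Phi^++\frac{|\mathcal I|}N\Big)\le\sum_{j<J}(\Delta-4\rho_j)+\Delta+3\rho_J\le\Delta+3\rho_0+\sum_{j<J}(\Delta-\rho_j).$$
The radius doubles whenever $\rho_j<\Delta\le2R$, so at most $\Delta/\rho_0$ terms of the last sum are positive. The total is at most $\Delta+3\rho_0+\Delta^2/\rho_0\le4\rho_0+2\Delta^2/\rho_0$. □

*Proof of Theorem 1.* There are at most $\lceil S/2\rceil$ blocks. Switches occur only between blocks and at most once inside each block, so there are at most $2\lceil S/2\rceil-1\le S$. The best point in hindsight is deterministic because the losses are fixed in advance. Lemma 4 therefore gives $\mathbb E[\mathcal R_T]\le6HR$, and $B\le3T/S$. □

Taking $S=\lceil\sqrt T\rceil$ shows that, for a fixed body, the regret plus a unit charge for every switch is $O(\sqrt T)$. Blocking gives $O(T^{2/3})$.

### B. Strongly convex loss functions

The bound of Lemma 4 is small when the anchor is close to $z$. We therefore run the algorithm in epochs and anchor each epoch at the average decision of the previous one. The proof is given in the appendix.

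---

**Algorithm 2** Variant for strongly convex losses

Divide time into epochs of lengths $N_j=2^j\lceil25^3T/S^3\rceil$, $j\ge0$, stopping at round $T$.

In epoch $0$, play $(0,0)$ and put $p_t=0$.

In epoch $j\ge1$, run Algorithm 1 with horizon $N_j$ and block length $B_j=\lceil25N_j^{2/3}T^{1/3}/S\rceil$. Let $H_j$ be the resulting value of $H$. Use $\rho_0=32H_j/(\lambda N_j)$, and let $x_0$ be the average of $p_t$ over epoch $j-1$.

---

**Theorem 2.** *If $\lambda>0$, then Algorithm 2 is $S$-lazy and satisfies*
$$\mathbb E[\mathcal R_T]=O\!\left(\frac{L^2R^2}{\lambda r^2}\Big(d\log T+d^7\frac T{S^2}\Big)\right).$$

## IV. A PROJECTION-FREE IMPLEMENTATION

Suppose that $r$ and $R$ are known and that, as in [11], the set is accessed through the oracle $\mathrm{LP}_{\mathcal K}(g)\in\operatorname{argmax}_{x\in\mathcal K}\langle g,x\rangle$. Algorithm 1 needs only two values of $\pi$ per block, and their computation can be spread over many rounds.

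**Theorem 3.** *There is an $S$-lazy two-point algorithm that calls $\mathrm{LP}_{\mathcal K}$ at most once per round and satisfies*
$$\mathbb E[\mathcal R_T]=O\!\left(\frac{LR^2}r\Big(\sqrt{dT}+d^{7/2}\frac TS+d^{11/2}\log\frac{dTR}r\Big)\right).$$

The proof is in the appendix. For a fixed body, this gives regret $O(\sqrt T)$ with $O(\sqrt T)$ switches. The third algorithm of [11] has $O(T^{2/3})$ for both, and it needs smoothness and $d+1$ queries. Some dependence on dimension is necessary, because one oracle call per round forces regret $\Omega(T^{3/4})$ when the dimension is large enough [21].

## V. WORST-CASE EXAMPLES

The following examples show that the rates above are optimal and that the second query is needed. Part (a) is known [15], [3], [19], part (b) is a rescaling of it, and part (c) adapts [10]. Short proofs are included in the appendix.

**Theorem 4.** *For every $S$-lazy learner there are sequences of $L$-Lipschitz losses with the following properties.*

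*(a) Even with full information, affine losses force $\mathbb E[\mathcal R_T]\ge\frac14Lr\max\{\sqrt T,\,T/(8S)\}$.*

*(b) Suppose that $0<2\lambda R\le L$, and let $\beta=\min\{L/4,\lambda r\}$. Even with full information, $\lambda$-strongly convex losses force $\mathbb E[\mathcal R_T]\ge\beta^2T/(2048\lambda S^2)$.*

*(c) With one-point feedback, affine losses bounded by $2LR$ force $\mathbb E[\mathcal R_T]=\Omega\big(LrT/(\sqrt S\log^{3/2}T)\big)$.*

Squared losses force regret $\Omega(\log T)$ even without a budget [16]. Hence Theorem 1 is tight in $T$ and $S$, and so is Theorem 2 when $L\ge2\lambda R$. Part (a) uses affine losses on an arbitrary body. Thus neither smoothness of the losses nor strong convexity of the set improves the rate in Theorem 1.

## VI. CONCLUSION

In fixed dimension, two function values per round give the same trade-off between regret and switching as full information, while one value does not. The guarantees concern expected regret, and we do not prove high-probability versions. We also do not claim that the factors $d^{7/2}$ and $d^7$ are optimal. Blocking gives $O(T\sqrt{d/S})$, so Theorem 1 improves on it once $S\gg d^6$. Determining the best dependence on $d$ remains open.

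## REFERENCES

[1] A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*, 2010.

[2] N. Agarwal, S. Kale, K. Singh, and A. Thakurta. Improved differentially private and lazy online convex optimization. In *ICML*, 2024.

[3] J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. In *COLT*, 2018.

[4] O. Anava, E. Hazan, and S. Mannor. Online learning for adversaries with memory: Price of past mistakes. In *NeurIPS*, 2015.

[5] R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. In *ICML*, 2012.

[6] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. In *ITCS*, 2023.

[7] S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4), 2015.

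[8] S. Bubeck, R. Eldan, and Y. T. Lee. Kernel-based methods for bandit convex optimization. *Journal of the ACM*, 68(4), 2021.

[9] L. Chen, Q. Yu, H. Lawrence, and A. Karbasi. Minimax regret of switching-constrained online convex optimization: No phase transition. In *NeurIPS*, 2020.

[10] O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*, 2014.

[11] Y. Ding and J. Lavaei. Structured projection-free online convex optimization with multi-point bandit feedback. In *CDC*, 2021.

[12] J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 61(5), 2015.

[13] H. Fokkema, D. van der Hoeven, T. Lattimore, and J. Mayo. Online Newton method for bandit convex optimisation. In *COLT*, 2024.

[14] C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. *ArXiv Preprint: 2611.29438*, 2026.

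[15] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*, 2010.

[16] E. Hazan and S. Kale. Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 15, 2014.

[17] Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. In *COLT*, 2022.

[18] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 18, 2017.

[19] U. Sherman and T. Koren. Lazy OCO: Online convex optimization on a switching budget. In *COLT*, 2021.

[20] M. Shi, X. Lin, and L. Jiao. Power-of-2-arms for bandit learning with switching costs. In *MobiHoc*, 2022.

[21] J. Weibel, P. Gaillard, W. Koolen, and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. *ArXiv Preprint: 2610.37845*, 2026.

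## APPENDIX

### A. Proof of Theorem 2

Every epoch $j\ge1$ that is started has $N_j\le2T$. Hence $\sum_{j\ge1}(N_j/T)^{1/3}\le25/4$. The number $\frac S{25}(N_j/T)^{1/3}$ is at least one, so epoch $j$ has at most twice that many blocks. Each block causes at most two switches. The total is therefore at most $S$.

Let $z$ be the best point in hindsight and $\mathcal R^{(j)}$ the regret against $z$ in epoch $j$. Put $A_j=\frac\lambda8\sum_t\|p_t-z\|^2$, where the sum runs over that epoch. Strong convexity and the Lipschitz bound give $\operatorname{diam}\mathcal K\le2L/\lambda$. Thus
$$\mathcal R^{(0)}+A_0\le3N_0L^2/\lambda .$$
For $j\ge1$, apply Lemma 4 conditionally on the earlier epochs, and then use Jensen's inequality:
$$\mathbb E[\mathcal R^{(j)}+A_j]\le\frac{128H_j^2}{\lambda N_j}+\frac{\lambda N_{j-1}}8\mathbb E\|x_0-z\|^2\le\frac{128H_j^2}{\lambda N_j}+\mathbb E[A_{j-1}].$$
The terms $A_j$ telescope. Finally, $H_j^2/N_j=O\big(G^2(d+d^7B_j^2/N_j)\big)$, there are $O(\log T)$ epochs, and
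$$N_0+\sum_{j\ge1}B_j^2/N_j=O(1+T/S^2).$$
This proves the theorem when $S\le\sqrt T$.

When $S>\sqrt T$, the additive constant needs more care. It comes only from epochs with $B_j=1$, since $B_j\le50N_j^{2/3}T^{1/3}/S$ otherwise. Suppose that such epochs exist. Their blocks contain no round after $\tau$, so no bet is ever placed, and the second inequality of (4) is not needed. In these epochs we therefore take $H_j=96CG(\sqrt{dN_j}+d)$ in place of the default value. The other inequalities of (4) and the proof of Lemma 4 remain valid, and $H_j^2/N_j=O(G^2d)$ whenever $N_j\ge d$.

If an epoch with $B_j=1$ has $N_j<d$, we instead merge all epochs with $N_j<d$ into one initial period, in which $(0,0)$ is played and $p_t=0$. This period has fewer than $2d$ rounds, adds $O(dL^2/\lambda)$ to the sum of the terms $\mathcal R^{(j)}+A_j$, and uses no switch. With these two conventions in Algorithm 2, the stated bound holds for all $S$. □

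### B. Proof of Theorem 3

Rescale so that $L=R=1$, and use Algorithm 1 with $x_0=0$ and $\rho_0=1$. Then $\rho\in\{1,2\}$.

*Inexact gauges.* Suppose that the algorithm is given $\hat\pi\in[\pi,\pi+\delta]$ in place of $\pi$. The point $x/\hat\pi$ lies in $\mathcal K$ and is within $\delta$ of $p(x)$. Compute $\hat D_t$ from these points and truncate it to the range for $D_t$ in (4). Then $|\hat D_t-D_t|\le34\delta$. Lemmas 2 and 3 and the pathwise summation in Lemma 4 hold for the updates made with $\hat D_t$.

An update changes $V^{-1}$ by a matrix of norm $\|n\|/v_i\le1$. Unless it causes a restart, it moves $c$ by at most $40$. Hence $\|V^{-1}\|\le T+1$ and $\|c\|\le40T$. It follows that $\|x\|$, $\|x'\|$, $1/q_i$, $|w|$ and $\theta$ are bounded by a fixed polynomial in $dT/r$.

In (9) and (10), each played loss changes by at most $\delta$, and some occurrences of $D_t$ become $\hat D_t$. The resulting error in (11) is
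$$O\big(\delta\,\mathbb E\big[(1+d|w|)|\mathcal I|+\theta G|\mathcal I|^2\big]\big).$$
Choosing $\delta=(dT/r)^{-c_0}$ for a large absolute constant $c_0$ makes the total error at most one.

*Computing the gauge.* We have $\pi(x)=\max\{1,\max_{g\in\mathcal K^\circ}\langle g,x\rangle\}$, where the polar body satisfies $\mathcal B^d\subseteq\mathcal K^\circ\subseteq r^{-1}\mathcal B^d$. One call to $\mathrm{LP}_{\mathcal K}(g)$ either confirms that $g\in\mathcal K^\circ$ or returns a separating hyperplane. After $M\ge2d^2\log(1/r)$ such calls, the ellipsoid method finds this maximum with error at most $2\|x\|r^{-2}e^{-M/(2d^2)}$ [7, Theorem 2.4]. Thus $M_0=O(d^2\log(dT/r))$ calls give both values of $\hat\pi$ for a block.

*Scheduling.* Use blocks of length $B=\max\{\lceil2T/S\rceil,M_0\}$. Play $(0,0)$ in the first block, at a cost of at most $2B$. Assign the remaining blocks alternately to two independent copies of the algorithm, each with $N=T$. Each copy draws its next pair and computes the two gauges during the preceding block, making at most one call per round. There are at most $S$ switches, and Lemma 4 bounds the expected regret by $2B+2(6H+1)$. □

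### C. Proof of Theorem 4

We use random loss sequences, so we may assume that the learner is deterministic. Let $[\mu-\alpha,\mu+\alpha]$ be the range of $x_1$ on $\mathcal K$, so that $r\le\alpha\le R$.

For (a) and (b), let $M=\lceil T/(64S^2)\rceil$. Let $\chi_t$ equal an independent random sign on each of $\lfloor T/M\rfloor$ consecutive intervals of length $M$, and zero afterwards. Khintchine's inequality gives $\mathbb E|\sum_t\chi_t|\ge\frac12\sqrt{MT}$.

Suppose that $u_t\in[-1,1]$ is determined before round $t$ and changes at most $S$ times. Its value at the start of an interval is independent of that interval's sign, and it changes inside at most $S$ intervals. Hence $\mathbb E\sum_t\chi_tu_t\ge-2S(M-1)\ge-\frac14\sqrt{MT}$. Therefore
$$\mathbb E\Big[\sum_t\chi_tu_t+\Big|\sum_t\chi_t\Big|\Big]\ge\tfrac14\sqrt{MT}.\tag{12}$$

(a) Take $f_t(x)=L\chi_t(x_1-\mu)$. Apply (12) with $u_t$ equal to the average of $(x_1-\mu)/\alpha$ over the queries.

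(b) Let $\delta=\frac\beta{4\lambda}\sqrt{M/T}\le r$ and
$$f_t(x)=\tfrac\lambda2\|x\|^2+\beta\chi_tx_1+\beta(|x_1|-\delta)_+ .$$
These losses are $L$-Lipschitz. Let $u_t$ be the average over the queries of $x_1/\delta$ truncated to $[-1,1]$. Then $\ell_t\ge\beta\delta\chi_tu_t$. Comparing with $\pm\delta e_1$ and using (12), the expected regret is at least
$$\tfrac14\beta\delta\sqrt{MT}-\tfrac12\lambda T\delta^2=\frac{\beta^2M}{32\lambda}.$$

(c) Let $\Gamma=\lfloor\log_2T\rfloor+1$ and $\sigma=1/(4\Gamma)$. Let $t^-$ be $t$ minus the largest power of two dividing $t$. Put $W_0=0$ and $W_t=W_{t^-}+Z_t$, with independent $Z_t\sim\mathcal N(0,\sigma^2)$. By the binary expansion of $t$, each $W_t$ is a sum of at most $\Gamma$ increments. Each round also lies in at most $\Gamma$ of the intervals $(t^-,t]$.

Draw a random sign $\chi$, put $\delta=\sigma/(4\sqrt{(S+1)\Gamma})$, and take
$$f_t(x)=L\alpha W_t+L\chi\delta(x_1-\mu).$$
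Let $u_t$ be the value of $(x_1-\mu)/\alpha$ at the query, and let $o_t=W_t+\chi\delta u_t$ be the normalized observation, with $u_0=o_0=0$. Given $\chi$ and the past, $o_t$ is Gaussian with mean $o_{t^-}+\chi\delta(u_t-u_{t^-})$ and variance $\sigma^2$.

At most $(S+1)\Gamma$ rounds have $u_t\ne u_{t^-}$. By the chain rule, the relative entropy between the observations under $\chi=1$ and $\chi=-1$ is at most $8\delta^2(S+1)\Gamma/\sigma^2=\frac12$. Pinsker's inequality gives $\mathbb E[\chi u_t]\ge-\frac12$.

The regret $L\alpha\delta\sum_t(1+\chi u_t)$ therefore has mean at least $L\alpha\delta T/2$, and it never exceeds $2L\alpha\delta T$. The event $\max_t|W_t|>1$ has probability at most $2Te^{-8\Gamma}\le\frac18$. Hence some sequence with $|f_t|\le2LR$ forces expected regret at least $Lr\delta T/4$. □
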